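# Characterizing the Representer Theorem for Quantized Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

A regularizer is known to admit the representer theorem only if it increases with the norm. The proofs test the regularizer on a continuum of inputs, whereas stored features take finitely many values. We ask how much freedom is gained when the theorem is required only for inputs in $\{0,1,\dots,q\}^d$. Non-radial convex regularizers then exist, but they are extremely close to radial: their sublevel sets can deviate from balls by a relative amount $\big((4+o(1))/(q^2d)\big)^d$, and by no more. The same rate holds in the matrix domain for any fixed number of tasks.

## 1. Introduction

The representer theorem (Kimeldorf & Wahba, 1971; Schölkopf et al., 2001) allows a learning method to search only the span of its inputs. Whether it holds for a regularizer $\Omega:\mathbb R^d\to\bar{\mathbb R}=\mathbb R\cup\{\infty\}$ is usually studied through the interpolation problem

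$$\min_{f\in\mathbb R^d}\ \Omega(f)\quad\text{s.t.}\quad \langle f,x_i\rangle=y_i,\quad i=1,\dots,n. \tag{1}$$

The regularizer is called admissible if nothing is ever lost by restricting (1) to the span of the $x_i$. Yu et al. (2013) found all such regularizers.

**Theorem 1 (Yu et al., 2013)** *For $d\ge2$, $\Omega$ is admissible iff $\|f\|<\|g\|$ implies $\Omega(f)\le\Omega(g)$.*

They conclude that the representer theorem leaves almost no room for designing regularizers. Their proof joins $f$ to $g$ by a staircase of orthogonal steps, which must become arbitrarily short as $\|f\|$ approaches $\|g\|$. It therefore uses inputs of unlimited precision. A designer whose features are bits or pixel intensities needs the theorem only for the finitely many inputs in $\{0,\dots,q\}^d$. *How much more room does this designer have?*

Call $\Omega$ *$q$-admissible* if it has the representer property for these inputs, and *quasiconvex* if its sublevel sets are convex. Let $\Delta_{d,q}$ be the least $\delta\ge0$ such that every quasiconvex $q$-admissible $\Omega$ satisfies

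$$\|f\|<(1-\delta)\|g\|\ \Longrightarrow\ \Omega(f)\le\Omega(g). \tag{2}$$

We prove that, for fixed $q\ge1$ and $d\to\infty$,

$$\Delta_{d,q}=\left(\frac{4+o(1)}{q^2d}\right)^{d}. \tag{3}$$

So Theorem 1 fails for quantized inputs, yet binary features already enforce its conclusion to about $d\log_2 d$ bits of accuracy. No continuity is assumed. Without quasiconvexity, (2) can fail for every $\delta<1$, but our bound still applies to the convex hulls of the sublevel sets.

Section 2 reviews earlier work and restates the problem in terms of projections. Section 3 proves (3), Section 4 treats matrices, and Section 5 concludes.

## 2. Previous Work

Argyriou et al. (2009) showed that differentiable admissible regularizers are radial. Dinuzzo & Schölkopf (2012) needed only lower semicontinuity, and Theorem 1 assumes no regularity at all. Later work covers more general subspaces (Argyriou & Dinuzzo, 2014) and Banach spaces (Schlegel, 2019). These necessity proofs choose the data as a function of the vector $f$ under study, typically $x_1=f$. That choice is unavailable here, and we know of no earlier necessity theorem for quantized inputs.

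Hyperplanes spanned by 0/1 vectors have been studied in circuit complexity. Their primitive integer normals can have size $d^{d/2+o(d)}$ (Håstad, 1994; Alon & Vũ, 1997; see also Babai et al., 2021). This phenomenon underlies (3). Those results construct particular extreme hyperplanes, whereas we need suitably tilted hyperplanes near every point.

Call the elements of $\{0,\dots,q\}^d$ *grid vectors*. A *grid subspace* is a subspace spanned by grid vectors, and a *grid projection* is the orthogonal projection onto one. A *grid normal* is a nonzero $z$ such that $z^\perp$ is a grid subspace.

**Definition 1** *$\Omega$ is $q$-admissible if, whenever the $x_i$ are grid vectors and $f$ is feasible for (1), some feasible $f'\in\operatorname{span}\{x_i\}$ has $\Omega(f')\le\Omega(f)$.*

When (1) has a minimizer, this says that some minimizer lies in the span. The first half of the next proposition adapts an observation of Argyriou et al. (2009).

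**Proposition 1** *$\Omega$ is $q$-admissible iff $\Omega(Pf)\le\Omega(f)$ for all $f$ and all grid projections $P$. If $\Omega$ is finite and convex, this is equivalent to*

$$\langle z,f\rangle\langle z,\xi\rangle\ge0\quad\text{for all } f,\text{ all }\xi\in\partial\Omega(f)\text{ and all grid normals } z. \tag{4}$$

*Proof:* If $f$ is feasible, the only feasible point in the span is the projection of $f$. This gives the first statement.

Let $P$ project onto $z^\perp$. Then $\Omega(Pf)-\Omega(f)\ge-\langle z,f\rangle\langle z,\xi\rangle/\|z\|^2$, so admissibility implies (4). Conversely, (4) makes $\Omega$ nondecreasing along the segment from $Pf$ to $f$. Every proper grid subspace is an intersection of grid hyperplanes, as one sees by extending a basis with coordinate vectors. Cyclic projections onto these hyperplanes converge to the projection onto their intersection (Halperin, 1962), and $\Omega$ is continuous. ∎

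Thus no grid hyperplane may strictly separate a point from a subgradient at that point. Our task is to find out how finely these hyperplanes cut up $\mathbb R^d$.

## 3. Sharp Characterization

Logarithms are to base 2, and we put

$$\tau=\big(4/(q^2d)\big)^d.$$

By the usual bordering argument and Hadamard's inequality, a square matrix of order $d-1$ with entries in $[0,q]$ has determinant at most $(q/2)^{d-1}d^{d/2}$ in absolute value. Taking cofactors, every grid hyperplane has an integer normal $z$ with

$$\|z\|^2\le 4d/\tau. \tag{5}$$

Our main result says that this bound is essentially the only obstacle to Theorem 1.

**Theorem 2** *Fix $q\ge1$. There is a constant $C$ such that, for all large $d$,*

$$\frac{\tau}{8d}\le\Delta_{d,q}\le\delta:=\tau\,2^{Cd^{3/4}\log d}.$$

*Moreover, for every $q$-admissible $\Omega$, quasiconvex or not, and every $g$,*

$$\{f:\|f\|<(1-\delta)\|g\|\}\subseteq\operatorname{conv}\{f:\Omega(f)\le\Omega(g)\}. \tag{6}$$

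For the upper bound, we first show that (4) confines the angle between $f$ and $\xi$ to roughly $\sqrt\tau$. Integrating this along the sphere would give only the square root of the desired rate. We gain the second factor by showing that, after a random perturbation of size roughly $\sqrt\tau$, the angle is roughly $\tau$ on average. This step is in the spirit of smoothed analysis (Spielman & Teng, 2004).

*Proof:* **Lower bound.** Put $\beta=\tau/(4d)$. A grid subspace that misses $e_1$ lies in a grid hyperplane that misses $e_1$: extend a basis by $e_1$ and further coordinate vectors, then drop $e_1$. By (5), the distance from $e_1$ to this hyperplane is at least $\sqrt\beta$. Hence every grid projection satisfies $Pe_1=e_1$ or $\|Pe_1\|\le\sqrt{1-\beta}$, and so maps

$$\mathcal C=\operatorname{conv}\Big(\{\pm e_1\}\cup\{f:\|f\|\le\sqrt{1-\beta}\}\Big)$$

into itself. The norm $\Omega_0$ with unit ball $\mathcal C$ is therefore $q$-admissible. Since $(1-\beta/2)e_2\notin\mathcal C$ while $e_1\in\mathcal C$, we get $\Delta_{d,q}\ge\beta/2$.

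**Upper bound.** It suffices to prove (6), which we do through four claims. The last two concern matrices with a fixed number $k$ of columns, so that Section 4 can reuse them. For now only $k=1$ is needed. Constants depend only on $q$ and $k$, the dimension is large, and $\|\cdot\|$ on matrices is the operator norm.

A *grid system* in $m$ unknowns is a finite set of homogeneous linear equations with coefficients in $\{0,\dots,q\}$. A nonzero vector is a grid normal exactly when it spans the solution space of such a system. Permuting coordinates and padding with zeros preserve this property.

With one 0/1 equation we can append an unknown equal to minus the sum of any set of earlier unknowns, and every solution extends uniquely. Doing this twice appends a pair $(s,-s)$, where $s$ is any subset sum of earlier unknowns. We call the pair a *register* with *content* $s$.

Any $\{0,\pm1\}$-combination of earlier registers' contents can be stored in a new register or in a single new coordinate. A content stored twice can be doubled. Applying Horner's rule in base 2 to the positive and negative parts of $c$ therefore gives:

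> (R) For $c\in\mathbb Z^m$, the linear form $\langle c,\cdot\rangle$ can be stored using $O(\log(2+\|c\|_\infty))$ registers. Each holds an integer linear form with coefficients bounded by $\|c\|_\infty$.

**Claim 1:** *Let $\mathcal L\subseteq\mathbb R^m$ be the solution space of a grid system, let $\Lambda=\mathcal L\cap\mathbb Z^m$, and let $\Lambda^*\subset\mathcal L$ be the dual lattice. Every $\phi\in\Lambda^*$ is the projection onto $\mathcal L$ of some $c\in\mathbb Z^m$ with $\|c\|_\infty\le\|\phi\|+qm$.*

Since $\Lambda$ is a direct summand of $\mathbb Z^m$, $\phi$ is the projection of some $c_0\in\mathbb Z^m$. Write $c_0-\phi=\sum t_ix_i$ using at most $m$ grid vectors $x_i\in\mathcal L^\perp$, and take $c=c_0-\sum\lfloor t_i\rfloor x_i$.

**Claim 2:** *For large $m$ there is a primitive grid normal $w\in\mathbb Z^m$ with $\log\|w\|=\frac m2\log(q^2m/4)+O(m^{0.6})$.*

For $q=1$ the leading term is due to Alon & Vũ (1997). We need the linear term for every $m$ and $q$, so we give a construction based on the quadratic residue matrices of Paley (1933). The upper estimate follows from (5).

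For large $x$ the interval $[x-x^{0.525},x]$ contains a prime (Baker et al., 2001). Choose a prime $p\in[m-2m^{0.525},m-m^{0.525}]$. Let $S$ be the cyclic shift of $\mathbb Z^p$, and let $A=\sum_jS^j$, where $j$ runs over the nonzero quadratic residues. Since 1 is a residue,

$$B=qA-S$$

has entries in $\{0,q-1,q\}$.

By Gauss's evaluation of quadratic sums, the eigenvalues of $A$ are $(p-1)/2$ and $(-1\pm\sqrt{p^*})/2$, where $p^*=(-1)^{(p-1)/2}p$. As $A$ and $S$ are simultaneously diagonalizable,

$$|\det B|\ge\big(q(\sqrt p-3)/2\big)^p. \tag{7}$$

Also, $A$ is annihilated by the monic integer cubic $(x-\frac{p-1}2)(x^2+x+\frac{1-p^*}4)$. Hence $qA$ is annihilated by a monic integer cubic as well. The matrices $S$ and $qA$ act identically on $\mathbb Z^p/B\mathbb Z^p$, so this group is generated by $e_1,Se_1,S^2e_1$.

Consider the grid system in $p+3$ unknowns

$$Bu+t_0e_1+t_1Se_1+t_2S^2e_1=0.$$

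Its integer solutions form a lattice of rank 3. The map $(u,t)\mapsto t$ sends this lattice bijectively onto a sublattice of $\mathbb Z^3$ of index $|\det B|$. So its covolume is at least $|\det B|$.

We now lower the rank without lowering the covolume. Let $\Lambda$ be a solution lattice of rank at least 2. Its dual is generated by projections of coordinate vectors, so the first two successive minima of $\Lambda^*$ are at most 1. Independent vectors $\phi_1,\phi_2$ attaining them form a basis for the points of $\Lambda^*$ in their plane. Thus every $\phi_2+j\phi_1$, $j\in\mathbb Z$, is primitive, and one such vector $\phi$ has length in $[1,2]$. Then

$$\operatorname{covol}(\Lambda\cap\phi^\perp)=\|\phi\|\operatorname{covol}(\Lambda)\ge\operatorname{covol}(\Lambda).$$

By Claim 1 and (R), we can store $\langle\phi,\cdot\rangle$ using $O(\log m)$ new unknowns and require it to vanish. The new solution lattice is the graph of an integer linear map over $\Lambda\cap\phi^\perp$, so its covolume is no smaller.

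After two such steps the lattice is $\mathbb Zw$ with $\|w\|\ge|\det B|$. Padding with zeros and using (7) proves the claim.

*Parameters.* Put $\ell=\lceil d^{3/4}\rceil$, and take $w$ from Claim 2 with $m=d-(4k+9)\ell$. Let $r$ be the largest integer with $2^{r\ell}\le\|w\|$, and set

$$K=2^{r\ell},\qquad L=(r+2)\ell,\qquad H=2^L=2^{2\ell}K,\qquad\rho=d/K.$$

Then $L=\Theta(d\log d)$, $r=O(d^{1/4}\log d)$, and

$$K^{-2}=\tau\,2^{O(d^{3/4}\log d)}. \tag{8}$$

Put $b=\lceil d^{1/3}\rceil$ and $\mathcal J=\{1,\dots,kb^2\}$. Let $\Sigma$ be the set of $\sigma\in\mathbb Z^d$ supported on $\mathcal J$ with $\|\sigma\|_\infty\le2^\ell$. Call $X\in\mathbb R^{d\times k}$ *fine* if every $t\in\mathbb R^k$ with $\|t\|\le\rho$ is within distance $\rho/H$ of $X^\top\sigma$ for some $\sigma\in\Sigma$. Finally, let $E$ be a random $d\times k$ matrix with independent entries uniform on $[0,\rho]$.

**Claim 3:** *If $X_0$ has entries in $[-1,1]$, then $X=X_0+E$ is fine with probability at least $1-1/H$.*

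Put $N=\lceil2^{\ell/5}\rceil$. Split $\mathcal J$ into $b$ groups, each consisting of $k$ blocks of $b$ indices. Fix a scale $s=s_j=2^{-j}\rho$ with $0\le j\le2L$. Tile the range of $X$ by cubes of side $s$, condition on the tile containing $X$, and let $X_1$ be a corner of that tile.

Consider the $(N+1)^b$ vectors supported on one block with entries in $\{0,\dots,N\}$. Their images under $X_1^\top$ lie in $[-2bN,2bN]^k$, which is covered by $2^{O(L)}$ cubes of side $s$. Since $b\log N\ge d^{13/12}/5$, two images share a cube. Their difference gives a nonzero integer vector $\sigma$, supported on the block and depending only on the tile, with

$$\|\sigma\|_\infty\le N,\qquad\|X^\top\sigma\|_\infty\le(1+bN)s.$$

For each group, let $M$ be the $k\times k$ matrix whose columns are the vectors $X^\top\sigma$ of its blocks. These columns are independent, and $\|M\|\le N^2s$. For any unit $u\in\mathbb R^k$, the variable $\langle u,X^\top\sigma\rangle$ has density at most $\sqrt k/s$, because some entry of $X$ occurs in it with a coefficient of size at least $k^{-1/2}$.

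We bound the least singular value through distances, as in Rudelson & Vershynin (2008). If it is below $s/N$, some column of $M$ is within $\sqrt k\,s/N$ of the span of the others. This has probability at most $2k^2/N$.

The groups are independent given the tile. So, outside an event of probability

$$(2L+1)(2k^2/N)^b\le1/H,$$

every scale $s_j$ has a group whose matrix $M_j$ has all singular values in $[s_j/N,N^2s_j]$.

Given $\|t\|\le\rho$, put $t_0=t$ and $t_{j+1}=t_j-M_j\gamma_j$, where $\gamma_j\in\mathbb Z^k$ is obtained by rounding $M_j^{-1}t_j$. Then $\|t_j\|\le\sqrt kN^2s_j$ and $\|\gamma_j\|_\infty\le2\sqrt kN^3$. The total subtracted is $X^\top\sigma$ for an integer vector on $\mathcal J$ with

$$\|\sigma\|_\infty\le2\sqrt k(2L+1)N^4\le2^\ell.$$

The final error is at most $\sqrt kN^2\rho/H^2\le\rho/H$, which proves the claim.

**Claim 4:** *Let $X\in\mathbb R^{d\times k}$ have singular values in $[1/2,2]$, and let $\Pi$ project onto its range. Suppose $\Xi\in\mathbb R^{d\times k}$ satisfies $\|\Xi\|\le2$ and $\langle X^\top z,\Xi^\top z\rangle\ge0$ for all grid normals $z$. Then $\|(I-\Pi)\Xi\|\le Cd/H$. If $X$ is fine, then $\|(I-\Pi)\Xi\|\le Cd^3/H^2$.*

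*Normalization.* Choose rows $\mathcal I=\{i_1,\dots,i_k\}$ maximizing $|\det X_{\mathcal I}|$, and put $G=XX_{\mathcal I}^{-1}$. Then $G_{\mathcal I}=I$, and $G$ has entries in $[-1,1]$ by Cramer's rule. It follows that $\|X_{\mathcal I}^{-1}\|\le2\sqrt{dk}$.

Put $Z=\Xi X_{\mathcal I}^\top$ and $V=Z-GZ_{\mathcal I}$. Then $\|Z\|\le4$, $V_{\mathcal I}=0$, and the hypothesis becomes

$$\langle G^\top z,\ Z_{\mathcal I}^\top G^\top z+V^\top z\rangle\ge0. \tag{9}$$

Let $\nu=|V_{i_*a_*}|$ be the largest absolute entry of $V$. Put $\eta=d^2/H$ if $X$ is fine, and $\eta=1$ otherwise. Since $(I-\Pi)\Xi=(I-\Pi)VX_{\mathcal I}^{-\top}$, it suffices to show that $\nu\le C\eta/H$. Assume $\nu>0$ and put $v=Ve_{a_*}/\nu$.

For any $t\in\mathbb R^k$ with $\|t\|_\infty\le H$, we will construct a grid normal $z$ with

$$\|G^\top z-t\|_\infty\le\eta,\qquad\langle v,z\rangle\le-H/2,\qquad\|z\|_1\le C_1H, \tag{10}$$

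where $C_1$ depends only on $k$. To see that this suffices, take $t=4kC_1\eta\,e_{a_*}$. Substituting (10) into (9) gives

$$0\le C\eta^2-2kC_1\eta\nu H+kC_1\eta\nu H,$$

which is the required bound on $\nu$.

*Construction.* Given $\sigma\in\Sigma$ and digits $c_{a,n}\in\{0,\pm1\}$ for $1\le a\le k$ and $0\le n\le L+1$, we build $z$ in three parts. Digits with larger $n$ are zero.

1. The *base* consists of $w$ and the registers needed to store $2^{i\ell}$ for $0\le i\le r$. These are supplied by (R) and Claim 1, applied to $\phi=2^{i\ell}w/\|w\|^2$. The base has $m+O(r\log d)=m+o(\ell)$ coordinates. Its $\ell_1$-norm is at most $d^C2^\ell K=o(H)$.

2. The *workspace* first stores each of $K,2K,4K,\dots,H$ twice. The total content of these registers is at most $4H$. For each $a$, starting from $\beta_{a,\ell}=0$, it then stores twice each of
$$\beta_{a,j}=2\beta_{a,j+1}+\sum_{i=0}^{r+2}c_{a,i\ell+j}2^{i\ell},\qquad j=\ell-1,\dots,0.$$
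Thus $\beta_{a,0}=\sum_nc_{a,n}2^n$. These contents are linear in the digits, and the coefficients of $c_{a,n}$ in all of them sum to at most $4\cdot2^n$. The workspace has $(4k+8)\ell+4$ coordinates.

3. The *outputs* are the coordinates in $\mathcal O=\mathcal I\cup\{i_*\}\cup\mathcal J$. They hold the vector
$$\sum_a\beta_{a,0}e_{i_a}-Hv_{i_*}e_{i_*}+K\sigma,$$
each of whose entries is a $\{0,\pm1\}$-combination of workspace registers.

These parts use fewer than $d$ coordinates, and the rest are set to zero. Every choice of digits and of $\sigma$ gives a grid normal with $\|z\|_1\le C_1H$.

We are still free to position the base and the workspace. Put $\epsilon=1/(100k)$, and cut $[-1,1]^{k+1}$ into cubes of side $\epsilon$. One cube contains the rows of $(G,v)$ for at least $d/C$ indices outside $\mathcal O$. Place the workspace at such indices and the base at any unused ones.

A workspace register $(s,-s)$ now contributes at most $\epsilon|s|$ in absolute value to $\langle v,z\rangle$ and to each entry of $G^\top z$. Since $v$ vanishes on $\mathcal I$ and $K\|\sigma\|_1=o(H)$,

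$$\langle v,z\rangle\le-H+\epsilon(4+16k)H+o(H)\le-H/2.$$

Likewise,

$$G^\top z=\psi_0+\sum_{a,n}c_{a,n}\psi_{a,n}+KG^\top\sigma,$$

where the vectors $\psi_0,\psi_{a,n}$ do not depend on the digits or on $\sigma$, and

$$\|\psi_0\|_\infty\le2H,\qquad\|\psi_{a,n}-2^ne_a\|_\infty\le4\epsilon2^n.$$

*Choice of digits.* Start with the residual $t-\psi_0$ and proceed from $n=L+1$ down to $0$. Suppose the current residual has sup norm at most $\frac32 2^n$, as it does initially. Let $c_{a,n}$ be an element of $\{0,\pm1\}$ nearest to $2^{-n}$ times its $a$th entry. Subtracting $\sum_ac_{a,n}\psi_{a,n}$ leaves sup norm at most

$$(\tfrac12+4k\epsilon)2^n\le\tfrac32 2^{n-1}.$$

The final residual $t'$ therefore has $\|t'\|_\infty\le1$.

If $X$ is not fine, take $\sigma=0$. Otherwise, since $\|X_{\mathcal I}^\top t'/K\|\le\rho$, we can choose $\sigma\in\Sigma$ with $\|X^\top\sigma-X_{\mathcal I}^\top t'/K\|\le\rho/H$. Then

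$$\|KG^\top\sigma-t'\|\le2\sqrt{dk}\,K\rho/H\le d^2/H.$$

This establishes (10) and the claim.

**Completion of the proof.** Take $k=1$. Let $\mathcal T$ be the set of finite products of grid projections, which includes the identity. For a unit vector $g$, put

$$h(u)=\sup_{T\in\mathcal T}\langle u,Tg\rangle.$$

This function is convex and 1-Lipschitz, and $h(Pu)\le h(u)$ for every grid projection $P$. Hence it satisfies (4). On the unit sphere,

$$D(u):=\sqrt{2(1-h(u))}=\inf_{T\in\mathcal T}\sqrt{\|u-Tg\|^2+1-\|Tg\|^2}. \tag{11}$$

So $D$ is 1-Lipschitz there, and $D(g)=0$.

Fix a unit vector $u$. Let $\gamma:[0,\theta_0]\to\mathbb R^d$ be a unit-speed great-circle arc from $g$ to $u$, with $\theta_0\le\pi$. Put $X=\gamma+E$ and $F=X/\|X\|$. Then

$$F'\perp X,\qquad\|F'\|\le2,\qquad\|F-\gamma\|\le2\sqrt d\,\rho.$$

The function $h\circ F$ is Lipschitz. Wherever it is differentiable, the subgradient inequality shows that its derivative is $\langle\xi,F'\rangle$ for any $\xi\in\partial h(F)$. By Claim 4, this derivative is always $O(d/H)$, and it is $O(d^3/H^2)$ when $X(\theta)$ is fine. Claim 3 and Fubini's theorem give

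$$\mathbb E\,|h(F(\theta_0))-h(F(0))|\le C\Big(\frac{d^3}{H^2}+\frac1H\cdot\frac dH\Big)\le\frac{C'd^3}{H^2}. \tag{12}$$

Fix a value of $E$ for which the difference is at most this bound. Using the Lipschitz property of $D$ at both endpoints,

$$D(u)\le4\sqrt d\,\rho+Cd^{3/2}/H\le C'd^{3/2}/K.$$

By (8), $h\ge1-\delta$ on the whole sphere, for a suitable constant in the definition of $\delta$.

Now $h$ is the support function of $\mathcal Tg$. So the closed convex hull of $\mathcal Tg$ contains the closed ball of radius $1-\delta$, and the convex hull contains the open ball. This statement scales to arbitrary $g$. Finally, Proposition 1 gives $\Omega(Tg)\le\Omega(g)$ for all $T\in\mathcal T$, which proves (6). ∎

The convex hull in (6) cannot be removed, even for polynomials.

**Example 1** *Let $d\ge2$ and $\Omega(f)=\|f\|^2+\prod_z\langle z,f\rangle^2$, with one normal $z$ for each grid hyperplane. The product vanishes on every proper grid subspace, so $\Omega$ is $q$-admissible. Take $g$ on a grid hyperplane and $f$ on none. However small $\|f\|/\|g\|$ is, we have $\Omega(tf)>\Omega(tg)$ for large $t$.*

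Yu et al. (2013, Theorem 4) showed that an admissible norm must be a multiple of $\|\cdot\|$. The quantized counterpart is as follows.

**Theorem 3** *For fixed $q$, the supremum over $q$-admissible norms of*

$$\max_{\|f\|=1}\Omega(f)\Big/\min_{\|f\|=1}\Omega(f)$$

*equals $1+\big((4+o(1))/(q^2d)\big)^d$.*

*Proof:* By (2) and homogeneity, the ratio is at most $1/(1-\Delta_{d,q})$. For the norm $\Omega_0$ it is $(1-\tau/(4d))^{-1/2}$. ∎

## 4. Extension to Matrices

For $k$ tasks, the interpolation problem of Yu et al. (2013) is

$$\min_{W\in\mathbb R^{d\times k}}\Omega(W)\quad\text{s.t.}\quad\operatorname{diag}(W^\top X_i)=y_i,\quad i=1,\dots,n. \tag{13}$$

**Definition 2** *$\Omega:\mathbb R^{d\times k}\to\bar{\mathbb R}$ is $q$-admissible if the following holds whenever all columns of the $X_i$ are grid vectors. For every feasible $W$, there is a feasible $W'$ with $\Omega(W')\le\Omega(W)$ whose columns lie in the span of all the input columns.*

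Taking $X_i=(x_i,\dots,x_i)$ shows that this implies $\Omega(PW)\le\Omega(W)$ for all grid projections $P$. The converse is immediate.

For unrestricted inputs, $d\ge2k$ and semicontinuous $\Omega$, admissibility is equivalent to monotonicity in $W^\top W$ for the Löwner order (Yu et al., 2013, Theorem 6). Quantization again leaves a margin of size (3).

**Theorem 4** *Fix $q$ and $k$. There is a constant $C$ such that, for large $d$ and $\delta=\tau2^{Cd^{3/4}\log d}$, every quasiconvex $q$-admissible $\Omega$ satisfies*

$$A^\top A\preceq(1-\delta)^2B^\top B\ \Longrightarrow\ \Omega(A)\le\Omega(B).$$

*The statement is false with $\delta=\tau/(8d)$.*

*Proof:* For the last assertion, take $\Omega(W)=\Omega_0(We_1)$, $B=e_1e_1^\top$ and $A=(1-\tau/(8d))e_2e_1^\top$.

For the first, call a $d\times k$ matrix with orthonormal columns a *frame*. Write $B=UR$ with $U$ a frame and $R\succeq0$. Using the Frobenius inner product, put

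$$h(F)=\sup_{T\in\mathcal T}\langle F,TU\rangle.$$

Every $\Xi\in\partial h(F)$ lies in the closed convex hull of $\mathcal TU$, so $\|\Xi\|\le1$. As in Proposition 1, the inequality $h(PF)\le h(F)$ gives $\langle F^\top z,\Xi^\top z\rangle\ge0$ for all grid normals $z$. As in (11), the function

$$D(F)=\sqrt{2(k-h(F))}=\inf_{T\in\mathcal T}\sqrt{\|F-TU\|_{\rm F}^2+k-\|TU\|_{\rm F}^2}$$

is 1-Lipschitz on frames in the Frobenius norm, and $D(U)=0$.

Let $U_0,U_1$ be frames with $U_0^\top U_1=0$. For $0\le\theta\le\pi/2$, put $\gamma=U_0\cos\theta+U_1\sin\theta$ and $X=\gamma+E$, and let $\Pi$ project onto the range of $X$. We carry a frame along this range by parallel transport (Kato, 1950). Explicitly, put $F=XM$, where

$$M'=-(X^\top X)^{-1}X^\top\gamma'M,\qquad M(0)=\big(X(0)^\top X(0)\big)^{-1/2}.$$

Then $F'=(I-\Pi)\gamma'M$. Hence $F^\top F'=0$, so $F$ remains a frame and $\|M\|\le2$. Since $X^\top\gamma'=E^\top\gamma'$, we also have $\|M-I\|\le C\|E\|$. Therefore $\|F-\gamma\|_{\rm F}\le C\sqrt d\,\rho$.

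For $\Xi\in\partial h(F)$, the pair $(X,\Xi M^\top)$ satisfies the hypotheses of Claim 4. Moreover, almost everywhere,

$$(h\circ F)'=\langle\Xi,F'\rangle=\langle(I-\Pi)\Xi M^\top,\gamma'\rangle.$$

Claims 3 and 4 thus give (12) again, and the same endpoint estimate yields

$$D(U_1)\le D(U_0)+Cd^{3/2}/K.$$

Given any frame $V$, choose a frame orthogonal to both $U$ and $V$, which is possible as $d\ge3k$. A similar detour appears in Argyriou et al. (2009) and Yu et al. (2013). Two applications of the last inequality, together with (8), produce a $T\in\mathcal T$ with $\langle V,TU\rangle\ge k-\delta/2$, provided the constant in $\delta$ is large enough.

The matrix $I-\frac12(V^\top TU+U^\top T^\top V)$ is positive semidefinite and has trace at most $\delta/2$. Hence, for every $Q\succeq0$,

$$h(VQ)\ge\langle VQ,TU\rangle\ge(1-\delta/2)\operatorname{tr}Q.$$

By polar decomposition, $h$ dominates $1-\delta/2$ times the trace norm. By duality, $\operatorname{conv}(\mathcal TU)$ contains every matrix of operator norm less than $1-\delta/2$.

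Finally, the hypothesis on $A$ gives $A=ZR$ with $Z=AR^+$ and $\|Z\|\le1-\delta$. So $A\in\operatorname{conv}(\mathcal TB)$, and quasiconvexity gives $\Omega(A)\le\Omega(B)$. ∎

## 5. Conclusion

Requiring the representer theorem only for inputs in $\{0,\dots,q\}^d$ does admit new convex regularizers. However, their sublevel sets differ from balls by a relative amount of at most $\big((4+o(1))/(q^2d)\big)^d$, and this rate is attained by a norm. The practical conclusion of Yu et al. (2013) therefore survives quantization, down to one bit per feature, for vectors and for any fixed number of tasks.

Our results concern the linear kernel and are asymptotic in $d$, with $q$ and $k$ fixed. We have not determined the subexponential factor in $\Delta_{d,q}$, nor the rate when the number of tasks grows with the dimension.
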